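# Optimal Approximation Guarantees for Variable Selection in the Feature-Based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse ordering rule for the feature-based newsvendor is fitted by minimizing empirical shortage and holding costs, plus a ridge penalty, over linear rules with at most $d$ features. Yuan and Wang (2026) proved a bi-criteria guarantee for randomized rounding of the perspective relaxation of this NP-hard problem. We give a deterministic rounding that respects any prescribed budget $k\ge d$ and has additive error at most
$$\frac{\gamma bh}{2n}\min\Big\{\sqrt{\theta_1\theta_d},\ \frac{\theta_1d}{k-d}\Big\}.$$
Here $b,h$ are the unit costs, $1/(2\gamma)$ is the ridge weight, $n$ is the sample size, and $\theta_1,\theta_d$ are sparse eigenvalues of the design. At $k=d$, this removes the budget violation, the logarithmic factors and the cost-asymmetry factor of the earlier bound. For $k>d$, the second term does not depend on correlations among features. We then characterize, for every $b$ and $h$, the best constant attainable in polynomial time in each term. Both constants are values of extremal problems over Poisson sums. A randomized rounding attains them up to any factor $1+\epsilon$, and improving either by a factor $1-\epsilon$ is NP-hard.

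## 1. Introduction

A newsvendor pays $b$ for each unit of unmet demand and $h$ for each unit left over. When covariates are observed before ordering, an ordering rule can be fitted directly to past data (Ban and Rudin 2019). Every covariate in the rule must then be collected and monitored, so it is natural to limit their number.

Yuan and Wang (2026) impose this limit as a cardinality constraint and show that the resulting problem is NP-hard. Their approximation algorithm solves the perspective relaxation and keeps each feature independently, with probability equal to its relaxed indicator. By their Theorem 2, with probability at least $1-\delta$ it uses at most $d+\sqrt{2d\log(2/\delta)}+\log(2/\delta)$ features and has additive error at most
$$\frac{\gamma(b\vee h)^2}{2n}\Big(\sqrt{2\theta_1\theta_d\log(2n/\delta)}+\tfrac23\theta_1\log(2n/\delta)\Big).\tag{1}$$

This guarantee allows the rule to exceed the budget. It weakens at high service levels and when features are correlated, and it does not quantify the value of additional features. These points lead to the question of this paper:

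> **For a given number of features, how small an additive error can be guaranteed in polynomial time?**

We make three contributions.

(I) **Deterministic rounding for every budget.** Theorem 1 gives the bound in the abstract. With only $d$ features, it is smaller than (1) by a factor of at least $\frac{b\vee h}{b\wedge h}\sqrt{2\log(2n/\delta)}$. With $2d$ standardized features, the error is at most $\gamma bh/2$ for every design.

(II) **Sharper constants.** Theorem 2 replaces $bh$ in the two terms by strictly smaller constants $\Gamma_0(b,h)$ and $\Gamma_1(b,h)$, up to a factor $1+O(k^{-1/4})$.

(III) **Matching hardness.** Theorem 3 shows that improving either constant is NP-hard. In particular, the closed-form bound of Theorem 1 at $k=d$ cannot be reduced by more than four percent for any pair of costs, unless P = NP.

### 1.1 Related Works

**Rounding sparse relaxations.** The closest result is (1), which builds on the least-squares analyses of Pilanci et al. (2015) and Xie and Deng (2020). The perspective relaxation is equivalent to regularization by the squared $d$-support norm of Argyriou et al. (2012). For a design of rank $r$, Askari et al. (2021) reach the relaxed value with $d+r+2$ features. For least squares, Yi and Li (2026) improve this count to $d+r-1$ and obtain the ratio $d/(d-r+1)$ when $d\ge r$. They also round by redistributing the small relaxed coefficients at a common magnitude. We use the same redistribution, combined with a larger budget or with shrinkage. Our bounds do not involve the rank.

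For Lipschitz losses, Shalev-Shwartz et al. (2010) apply Maurey's sampling argument and obtain error of order $k^{-1/2}$. Our analysis also starts from Maurey's argument. We obtain order $1/k$ for the penalized objective by setting the sampling error against a saving in the ridge term.

**Hardness of variable selection.** Foster et al. (2015) and Chen et al. (2019) prove strong inapproximability results that are not calibrated to sparse eigenvalues. For least squares, Lin et al. (2026) show that a support size nearly linear in the restricted condition number is necessary, under a small-set expansion hypothesis. Our lower bounds are NP-hardness results and match the upper bounds in the leading constant.

**Techniques.** Algorithm 1 derandomizes the sampling scheme of Brewer (1975), in the splitting form of Deville and Tillé (1998). Comparing such schemes with sampling with replacement is a classical theme (Gabler 1984). Algorithm 2 uses pipage rounding (Ageev and Sviridenko 2004). Barman et al. (2021) matched a Bernoulli-to-Poisson comparison with a Label Cover reduction for concave coverage, and our results follow that pattern. Encoding Label Cover constraints as linear equations is also an established device (Guruswami et al. 2016).

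**Notations.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a_+=a\vee0$, and $[n]=\{1,\dots,n\}$. For a random variable, $\|R\|=(\mathbb ER^2)^{1/2}$. A vector $u\in\mathbb R^n$ indexed by observations is identified with its entry at a uniformly random index, so $\|u\|^2=\|u\|_2^2/n$.

## 2. Problem Setup

Let $y\in\mathbb R^n$ contain the demands, and let $\mathbf X\ne0$ be the $n\times D$ design, with columns $X_1,\dots,X_D$. Put $\ell(r)=br_++h(-r)_+$ and $\tau=b/(b+h)$. The variable selection problem is
$$V^*=\min_{\|\omega\|_0\le d,\ c}F(\omega,c),\qquad F(\omega,c)=\frac1n\sum_{i=1}^n\ell\big(y_i-(\mathbf X\omega)_i-c\big)+\frac{\|\omega\|_2^2}{2\gamma}.\tag{2}$$
Let $\theta_m=\max_{|S|=m}\lambda_{\max}(\mathbf X_S^\top\mathbf X_S)$ and $\bar\theta_m=\theta_m/n$. Thus $\bar\theta_1=\max_j\|X_j\|^2$ and $\theta_1\le\theta_d\le d\theta_1$.

Call a random variable $z$ *admissible* if $-h\le z\le b$ and $\mathbb Ez=0$. For a residual $R$, optimizing the intercept gives
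$$\mathcal L(R):=\min_c\mathbb E\,\ell(R-c)=\max_{z\text{ admissible}}\mathbb E[zR].\tag{3}$$
The two sides agree at a $\tau$-quantile $c$ and a mean-zero subgradient of $\ell$ at $R-c$. Hence $\mathcal L$ is nonnegative and sublinear. Since $\mathbb E[(b-z)(z+h)]\ge0$, every admissible $z$ satisfies $\mathbb Ez^2\le bh$. This yields the bound of Scarf (1958),
$$\mathcal L(R)\le\sqrt{bh}\,\|R\|.\tag{4}$$

Let $G(S)$ be the minimum of $F$ over rules supported on $S$. We call a minimizer the *refit* on $S$. The perspective relaxation is
$$V_{\rm rel}=\min\Big\{\mathcal L(y-\mathbf X\omega)+\frac1{2\gamma}\sum_j\frac{\omega_j^2}{s_j}:\ s\in[0,1]^D,\ \sum_js_j\le d\Big\}\le V^*,\tag{5}$$
with $0/0=0$. We state results for an exact solution $(\widehat\omega,\widehat s)$ of this convex program. The proofs use only its feasibility, so an inexact solution adds its suboptimality to the bounds.

The optimal constants arise from restricting the residual in (4) to mixtures of Poisson sums.

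**Definition 1 (Poisson Constants).** A *test* consists of:

- a finitely valued random variable $I$;
- Poisson variables $N=(N_1,\dots,N_r)$ with means $\mu_l>0$, independent of each other and of $I$;
- a sum $Y=\sum_lg_l(I)(N_l-\mu_l)$ with $\|Y\|\le1$;
- an admissible variable $\psi=\psi(I,N)$.

Its values are $A=\|\mathbb E[\psi\mid I]\|$ and $B=\mathbb E[\psi Y]$. Taking suprema over all tests, define
$$\Gamma_0=\sup 2AB,\qquad\Gamma_1=\sup B^2.$$

**Proposition 1 (Size of the Constants).**

(I) For all $b,h>0$, we have $0.96\,bh\le\Gamma_0<bh$ and $(2/e)\,bh\le\Gamma_1<bh$.

(II) Both $\Gamma_0/(bh)$ and $\Gamma_1/(bh)$ tend to $1$ as $\tau\to0$ or $\tau\to1$.

(III) If $b\ge500h$, then $\Gamma_1=b^2\log(1+h/b)$. The same holds with $b$ and $h$ exchanged.

Appendix EC.1 contains the proof. Section 3 presents the two rounding algorithms, and Section 4 shows that their guarantees are tight.

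## 3. Approximation Algorithms

Fix an integer budget $k\ge d$ and put $K=k/d$. Both algorithms first solve (5). If $\|\widehat\omega\|_0\le k$, they return the refit on the support of $\widehat\omega$, whose value is at most $V_{\rm rel}$. Otherwise they choose $\lambda>0$ so that the numbers
$$p_j=\min\{1,|\widehat\omega_j|/\lambda\}$$
sum to $k$, and they set
$$a_j=\operatorname{sgn}(\widehat\omega_j)X_j,\qquad u=\sum_jp_ja_j.$$
The remaining task is to round $p$ to a set $S$ of size $k$ for which $\sum_{j\in S}a_j$ is close to $u$.

Rounding raises the loss by an amount linear in $\lambda$. Spreading the coefficients over $k>d$ features, or shrinking them, lowers the ridge term by an amount quadratic in $\lambda$. The worst case of the difference gives our bounds.

### 3.1 Deterministic Rounding

**Algorithm 1. Draw-by-Draw Rounding**

**Input:** $p$, $(a_j)$ and $u$ as above.

1. Set $\vartheta=\|u\|^2/(kK)$ and $\alpha_0=\sqrt\vartheta\big/\big(\sqrt\vartheta+\sqrt{\bar\theta_1}\big)$.
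2. For each $\alpha\in\{\alpha_0,1\}$, start from $q=p$ and repeat Steps 3 and 4 until $q$ is the indicator of a set.
3. Let $T=\{j:0<q_j<1\}$ and $m=\sum_{j\in T}q_j$. For each $j\in T$, form $q^{(j)}$ by setting entry $j$ to $1$ and multiplying the other entries in $T$ by $(m-1)/(m-q_j)$.
4. Replace $q$ by the $q^{(j)}$ that minimizes $\|u-\alpha\sum_iq^{(j)}_ia_i\|$.
5. **Return** the better of the refits on the two resulting sets.

The rounding takes $O(knD)$ arithmetic operations. Below, $d/(k-d)$ is read as $\infty$ when $k=d$.

**Theorem 1 (Approximation Guarantee of Algorithm 1).** *For all data and all $k\ge d$, the output $(\tilde\omega,\tilde c)$ satisfies $\|\tilde\omega\|_0\le k$ and*
$$F(\tilde\omega,\tilde c)\le V_{\rm rel}+\frac{\gamma bh}{2n}\min\Big\{\sqrt{\theta_1\theta_d},\ \frac{\theta_1d}{k-d}\Big\}.$$

The proof is in Appendix EC.2. The comparison is with $V_{\rm rel}$, so the case $k=d$ also bounds the integrality gap of (5).

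**Remark 1 (Correlated Features).** Suppose the features are standardized, so that $\theta_1=n$. Strong correlation can make $\theta_d$ of order $dn$, and (1) is then at least of order $\gamma(b\vee h)^2\sqrt{d\log n}$. With $(1+\eta)d$ features, Theorem 1 gives error at most $\gamma bh/(2\eta)$, whatever $n$, $d$, $D$ and the correlations are.

### 3.2 Randomized Rounding with Optimal Constants

Inequality (4) is tight only for two-point residuals. The error of independent rounding is dominated by Poisson sums, which cannot take this form. The next algorithm rounds independently and then repairs the cardinality at lower-order cost.

**Algorithm 2. Independent Rounding with Repair**

**Input:** $p$, $(a_j)$ and $\delta\in(0,1)$.

1. Set $w_j=p_j\wedge(1-p_j)$ and $W=\sum_jw_j$. Run Steps 2 to 4 independently $\lceil2k^{1/4}\log(1/\delta)\rceil$ times.
2. Draw independent $\xi_j\sim\mathrm{Bernoulli}(p_j)$, and let $\Delta=\sum_j\xi_j-k$.
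3. Set $q=(W\xi+|\Delta|p-\Delta w)/(W+|\Delta|)$ and $q'=q$.
4. While $q'$ has two fractional entries $i,j$, move it along $\pm(e_i-e_j)$ until one of them is integral. Of the two endpoints, take the one with the smaller value of
$$\Phi(q')=\Big\|\sum_l(q'_l-q_l)a_l\Big\|^2+2\bar\theta_1\sum_lq'_l(1-q'_l).$$
5. **Return** the best refit on the supports of the final vectors $q'$.

**Theorem 2 (Approximation Guarantee of Algorithm 2).** *The output always satisfies $\|\tilde\omega\|_0\le k$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$,*
$$F(\tilde\omega,\tilde c)\le V_{\rm rel}+\big(1+C_0k^{-1/4}\big)\frac{\gamma}{2n}\min\Big\{\Gamma_0\sqrt{\theta_1\theta_d},\ \Gamma_1\frac{\theta_1d}{k-d}\Big\}.$$

The proof is in Appendix EC.3. When $k$ is bounded by a constant, enumerating supports solves (2) in polynomial time. Hence, for error measured against $V^*$, the factor $1+C_0k^{-1/4}$ can be replaced by any fixed $1+\epsilon$.

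## 4. Hardness of Approximation

**Theorem 3 (Optimality of the Constants).** *Fix rational $b,h,\gamma>0$ and $\epsilon\in(0,1)$.*

(I) *There is $\eta>0$ such that it is NP-hard to find $(\omega,c)$ with*
$$\|\omega\|_0\le(1+\eta)d,\qquad F(\omega,c)\le V^*+(1-\epsilon)\frac{\gamma\Gamma_0}{2n}\sqrt{\theta_1\theta_d}.$$

(II) *For every rational $K>1$, it is NP-hard to find $(\omega,c)$ with*
$$\|\omega\|_0\le Kd,\qquad F(\omega,c)\le V^*+(1-\epsilon)\frac{\gamma\Gamma_1\theta_1}{2n(K-1)}.$$

A randomized polynomial-time algorithm for either task would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorems 2 and 3 therefore identify both approximation thresholds. Part (I) also shows that the $O(\sqrt d)$ extra features allowed in (1) cannot improve the constant.

The proof, in Appendix EC.4, turns an arbitrary test into a reduction from Label Cover. Each feature contains a noise term, and these terms cancel exactly on a satisfying labeling. If no good labeling exists, then on every small support they behave like the Poisson sum $Y$, and $\psi$ certifies the resulting cost.

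**Remark 2 (Scope).** Theorem 3 concerns the worst-case constant in each of the two terms. It does not claim that their minimum is the exact threshold for every prescribed ratio $\theta_d/\theta_1$.

## 5. Conclusion

The perspective relaxation of the sparse newsvendor problem can be rounded deterministically, within any budget, with no logarithmic loss. Rounding this relaxation also attains the best worst-case constants available in polynomial time.

Two questions remain. One is to evaluate $\Gamma_0$ and $\Gamma_1$ in closed form at all service levels, which Proposition 1 does only for $\Gamma_1$ with very asymmetric costs. The other is to find the exact threshold when $\theta_d/\theta_1$ is a prescribed small number.

# Appendix

## EC.1. Proof of Proposition 1

Replacing $(\psi,Y)$ by $(-\psi,-Y)$ exchanges $b$ and $h$. By this symmetry and by scaling, assume $b+h=1$ and $b=\tau\ge1/2$.

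**Upper bounds.** Since $\mathbb E[Y\mid I]=0$, every test satisfies
$$\|\psi-\mathbb E[\psi\mid I]-BY\|^2\le bh-A^2-B^2.\tag{6}$$
Hence $\Gamma_0,\Gamma_1\le bh$.

Suppose that either constant equals $bh$. Then there is a sequence of tests with $B^2\ge bh/3$ along which the right side of (6) tends to zero. Now $\mathbb E\operatorname{Var}(\psi\mid I)\ge B^2$, and $\psi$ is bounded. So the event $\operatorname{Var}(\psi\mid I)\ge bh/6$ has probability bounded away from zero. In each test we can therefore choose a value of $I$ in this event so that the conditional second moment of $\psi-\mathbb E[\psi\mid I]-BY$ tends to zero.

Along a subsequence, the conditional laws of $\psi$ converge to a nondegenerate law on $[-h,b]$. This law is also the limit of the conditional laws of $\mathbb E[\psi\mid I]+BY$, so it is infinitely divisible. That is a contradiction, because a bounded infinitely divisible law is degenerate.

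**Lower bounds.** Take $x\in[\tau,1)$, $\mu=\log(1/x)$, $N\sim\mathrm{Poisson}(\mu)$ and $I\in\{\pm1\}$. Let $Y=I(N-\mu)/\sqrt\mu$. Set $f=\mathbf 1\{N\ge1\}$ if $I=1$, and $f=\mathbf 1\{N=0\}$ if $I=-1$. Since $1-x\le h\le x$, the law of $I$ can be chosen so that $\psi=f-h$ has mean zero. Direct calculation gives
$$A^2=bh-x(1-x),\qquad B^2=x^2\log(1/x)=x(1-x)\varphi(x),$$
where $\varphi(x)=x\log(1/x)/(1-x)$ increases to $1$ as $x\uparrow1$.

If $\tau\le e^{-1/2}$, take $x=e^{-1/2}$ to get $\Gamma_1\ge1/(2e)\ge(2/e)bh$. Otherwise take $x=\tau$ to get $\Gamma_1\ge bh\,\varphi(\tau)$, and note that $\varphi(\tau)\ge\varphi(e^{-1/2})>2/e$.

For $\Gamma_0$, choose $x\ge\tau$ with $x(1-x)=bh/2$. Then $2AB=bh\sqrt{\varphi(x)}$. Also $x\ge(2+\sqrt2)/4$, so $\varphi(x)>0.922>0.96^2$. This proves (I) and (II).

**Part (III).** Put $L=\log(1/\tau)\le0.002$ and $c=\tau(1/2-L)$. The test with $x=\tau$ gives $\Gamma_1\ge\tau^2L$. Define
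$$H(\mu)=\tfrac12\mu e^{-2\mu}-c(1-e^{-\mu}).$$
Its derivative has the sign of $e^{-\mu}(1/2-\mu)-c$, so its maximum over $\mu\ge0$ is $H(L)\ge0$. We claim that every centered Poisson sum $Y$ with constant coefficients satisfies
$$\mathbb E(Y-c)_+\le\tfrac12\mathbb EY^2+H(L).\tag{7}$$

Since $\mathbb E(Y-c)_+\le\frac12\big(\sqrt{\mathbb EY^2+c^2}-c\big)$, we may assume $\mathbb EY^2\le1-2c\le0.006$. Write $Y=Z+U-\mathbb EU$, where $U$ is the sum of the jumps larger than $0.7$, and $Z$ is centered and independent of $U$. Let $\mu$ be the total rate of these large jumps, $s=\|Z\|$, and $t=c+\mathbb EU$. Then
$$\mu\le0.013,\qquad s\le0.078,\qquad0.497\le t\le0.51.$$

Apply the Poisson identity
$$\mathbb E[(N_l-\mu_l)f(N)]=\mu_l\,\mathbb E[f(N+e_l)-f(N)]\tag{8}$$
to $f=Z_+^2$. It gives $\mathbb EZ_+^3\le s^2(2\mathbb EZ_++0.7)\le0.778s^2$. Hence
$$\mathbb E(Z-t)_+\le\frac4{27t^2}\mathbb EZ_+^3\le0.47s^2.$$
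On $\{U>0\}$, use $(a+Z)_+\le a+Z+Z^2/(4a)$ with $a=U-t\ge0.19$. Together these give
$$\mathbb E(Y-c)_+\le\mathbb E(U-t)_++(0.47+0.013/0.76)s^2\le\mathbb E(U-t)_++s^2/2.$$
If the large jumps have mean size $\bar g$, then
$$\mathbb E(U-t)_+-\tfrac12\operatorname{Var}U\le\mu\bar ge^{-\mu}-c(1-e^{-\mu})-\tfrac12\mu\bar g^2\le H(\mu)\le H(L).$$
This proves (7).

Given any test, apply (7) to $\tau\sqrt L\,Y$ conditionally on $I$. Since $\ell(r)=r_+-(1-\tau)r$, (3) gives
$$\tau\sqrt L\,B\le\tfrac12\tau^2L+H(L)+(1-\tau)c=\tau^2L.$$
The same bound holds for $-Y$. Thus $\Gamma_1=\tau^2L$, which is the stated formula. □

## EC.2. Proof of Theorem 1

Call $S$ a *rounding* of $p$ if $|S|=k$ and $\{j:p_j=1\}\subseteq S\subseteq\{j:p_j>0\}$. We need two lemmas.

**Lemma 1 (Cost of a Rounding).** *We have $\|u\|^2\le kK\bar\theta_d$. For every rounding $S$ and every $\alpha\in[0,1]$,*
$$G(S)\le V_{\rm rel}+\lambda\,\mathcal L\Big(u-\alpha\sum_{j\in S}a_j\Big)-\frac{k\lambda^2(K-\alpha^2)}{2\gamma}.$$

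*Proof.* The vector $p/K$ lies in $[0,1]^D$ and sums to $d$. It is therefore a convex combination of indicators of $d$-sets, which gives $\|u\|\le K\sqrt{d\bar\theta_d}$.

All sums below are over the support of $\widehat\omega$. Put $v_j=|\widehat\omega_j|\vee\lambda$, so that $|\widehat\omega_j|=p_jv_j$. If $v_j>\lambda$, then $p_j=1$ and $p_j^2/\widehat s_j-p_j\ge0$. Consequently,
$$\sum_j\frac{\widehat\omega_j^2}{\widehat s_j}-\sum_jp_jv_j^2=\sum_jv_j^2\Big(\frac{p_j^2}{\widehat s_j}-p_j\Big)\ge\lambda^2\Big(\sum_j\frac{p_j^2}{\widehat s_j}-k\Big)\ge k\lambda^2(K-1).$$
The last step uses $\sum_jp_j^2/\widehat s_j\ge k^2/d$, by Cauchy–Schwarz. Moreover, $\sum_{j\in S}v_j^2=\sum_jp_jv_j^2$, because $v_j=\lambda$ whenever $p_j<1$.

Define $\omega_j=\operatorname{sgn}(\widehat\omega_j)\big(v_j-(1-\alpha)\lambda\big)$ on $S$, and $\omega_j=0$ elsewhere. Since $v_j\ge\lambda$, we have $\omega_j^2\le v_j^2-(1-\alpha^2)\lambda^2$ on $S$. Thus
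$$\|\omega\|_2^2\le\sum_j\widehat\omega_j^2/\widehat s_j-k\lambda^2(K-\alpha^2).$$
Finally, $\mathbf X(\widehat\omega-\omega)=\lambda\big(u-\alpha\sum_{j\in S}a_j\big)$. Sublinearity of $\mathcal L$ completes the proof. □

**Lemma 2 (Draw-by-Draw Error).** *For any $\alpha$, Steps 3 and 4 of Algorithm 1 end after at most $k$ rounds with a rounding $S$ such that*
$$\Big\|u-\alpha\sum_{j\in S}a_j\Big\|^2\le(1-\alpha)^2\|u\|^2+\alpha^2k\bar\theta_1.$$

*Proof.* A round preserves the integral entries and the sum of $q$. It lowers the integer $m$ by one, so there are at most $k$ rounds.

Let $\bar a=m^{-1}\sum_{i\in T}q_ia_i$. The update rule gives
$$\sum_i(q_i^{(j)}-q_i)a_i=\beta_j(a_j-\bar a),\qquad\beta_j=\frac{m(1-q_j)}{m-q_j}\in(0,1].$$
Draw $j\in T$ with probability proportional to $q_j/\beta_j$. The normalizing constant is at least $m$. The increment then has mean zero, and its mean squared norm is at most
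$$\frac1m\sum_{j\in T}q_j\|a_j-\bar a\|^2\le\bar\theta_1.$$
So the best $j$ raises $\|u-\alpha\sum_iq_ia_i\|^2$ by at most $\alpha^2\bar\theta_1$. The initial value of this quantity is $(1-\alpha)^2\|u\|^2$. □

*Proof of Theorem 1.* Combine the two lemmas with (4), and bound the resulting quadratic in $\lambda$ by its maximum. Whenever $\alpha^2<K$,
$$G(S)-V_{\rm rel}\le\frac{\gamma bh}2\cdot\frac{(1-\alpha)^2K\vartheta+\alpha^2\bar\theta_1}{K-\alpha^2}.$$
For $\alpha=1$ and $K>1$, the fraction equals $\bar\theta_1d/(k-d)$. For $\alpha=\alpha_0$, dividing its numerator and denominator by $K$ shows that it is at most
$$\frac{(1-\alpha_0)^2\vartheta+\alpha_0^2\bar\theta_1}{1-\alpha_0^2}=\frac{2\vartheta\bar\theta_1}{\bar\theta_1+2\sqrt{\vartheta\bar\theta_1}}\le\sqrt{\vartheta\bar\theta_1}.$$
Lemma 1 gives $\vartheta\le\bar\theta_d$, and the theorem follows. □

## EC.3. Proof of Theorem 2

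Since $\|\widehat\omega\|_0>k$, some $p_j$ is fractional, so $0<W\le k$. Define
$$\bar a=\frac1W\sum_jw_ja_j,\qquad Z=\sum_j(\xi_j-p_j)(a_j-\bar a).$$
Write $\mathbb E_\xi$ for expectation over one trial. Then
$$\mathbb E_\xi\|Z\|^2\le\sum_jw_j\|a_j-\bar a\|^2\le W\bar\theta_1.\tag{9}$$

**Lemma 3 (Cost of the Repair).** *Each trial produces a rounding $S$, and*
$$\mathbb E_\xi\Big\|\sum_{j\in S}a_j-u-Z\Big\|\le4k^{1/4}\sqrt{\bar\theta_1}.$$

*Proof.* Put $\beta=|\Delta|/(W+|\Delta|)$. Then $q=(1-\beta)\xi+\beta\big(p-\operatorname{sgn}(\Delta)w\big)$. This vector lies in $[0,1]^D$, sums to $k$, and agrees with $p$ wherever $p$ is integral. Step 4 therefore ends with a rounding. Also,
$$\sum_jq_ja_j-u=(1-\beta)Z.$$
We have $\mathbb E_\xi\beta^2\le\mathbb E_\xi\Delta^2/W^2\le1/W$. With (9), this gives $\mathbb E_\xi[\beta\|Z\|]\le\sqrt{\bar\theta_1}$.

The function $\Phi$ is concave along $e_i-e_j$, because $\|a_i-a_j\|^2\le4\bar\theta_1$. Hence Step 4 never increases it, and
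$$\Big\|\sum_{j\in S}a_j-\sum_jq_ja_j\Big\|^2\le2\bar\theta_1\sum_jq_j(1-q_j)\le2\bar\theta_1\|q-\xi\|_1.$$
Now $\|q-\xi\|_1\le\beta(\|\xi-p\|_1+W)$ and $\mathbb E_\xi\|\xi-p\|_1^2\le4W^2+W$. By Cauchy–Schwarz,
$$\mathbb E_\xi\|q-\xi\|_1\le\sqrt{4W+1}+\sqrt W\le(\sqrt5+1)\sqrt k.$$
Adding the two errors proves the lemma, since $1+\sqrt{2(\sqrt5+1)}<4$. □

*Proof of Theorem 2.* Put $\varepsilon=k^{-1/4}$. Each $\xi_j-p_j$ equals $\sigma_j(\xi_j'-w_j)$ for a fixed sign $\sigma_j$ and a variable $\xi_j'\sim\mathrm{Bernoulli}(w_j)$. Let $N_j\sim\mathrm{Poisson}(w_j)$ be independent. For convex $f$, we have $f(N_j)\ge f(0)+N_j(f(1)-f(0))$, and so $\mathbb Ef(\xi_j')\le\mathbb Ef(N_j)$.

Let $I$ be uniform on $[n]$, and set
$$Y=-\sum_j\sigma_j(a_j-\bar a)_I\,(N_j-w_j).$$
By (9), $\|Y\|^2\le k\bar\theta_1$. Replace the Bernoulli variables by Poisson variables one at a time, and then use a single intercept for all outcomes of $N$. Neither step lowers the expected loss. With Lemma 3 and (4), this gives
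$$\mathbb E_\xi\,\mathcal L\Big(u-\alpha\sum_{j\in S}a_j\Big)\le H(\alpha):=\mathcal L\big((1-\alpha)u_I+\alpha Y\big)+4\alpha\varepsilon\sqrt{bh\,k\bar\theta_1}.$$

Fix $\alpha\in[0,1]$ minimizing
$$\Psi(\alpha)=(1+\varepsilon)\lambda H(\alpha)-\frac{k\lambda^2(K-\alpha^2)}{2\gamma}.$$
By Markov's inequality and Lemma 1, one trial gives $G(S)\le V_{\rm rel}+\min\Psi$ with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Some trial does so with probability at least $1-\delta$. It remains to bound $\min\Psi$.

Suppose $K>1$. Definition 1 and (3) give $\mathcal L(Y)\le\sqrt{\Gamma_1k\bar\theta_1}$. Maximizing over $\lambda$,
$$\Psi(1)\le\frac{\gamma(1+\varepsilon)^2\big(\sqrt{\Gamma_1}+4\varepsilon\sqrt{bh}\big)^2\bar\theta_1}{2(K-1)}.\tag{10}$$

For the other bound, let $K\ge1$. Use (3) to write $\Psi(\alpha)$ as a maximum over admissible $\psi(I,N)$. The expression being maximized is continuous, convex in $\alpha$ and affine in $\psi$. By Sion's minimax theorem, we may fix $\psi$ before choosing $\alpha$.

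Let $A,B$ be the values of the test formed by $\psi$ and $Y/\sqrt{k\bar\theta_1}$. Put
$$P=A\sqrt{\bar\theta_d},\qquad Q=\big(|B|+4\varepsilon\sqrt{bh}\big)\sqrt{\bar\theta_1}.$$
For this $\psi$, the term replacing $H(\alpha)$ is at most $\sqrt k\,[(1-\alpha)\sqrt KP+\alpha Q]$, by Lemma 1. For $\alpha<1$, maximizing over $\lambda$ and using $K\ge1$ bounds the whole expression by
$$\frac{\gamma(1+\varepsilon)^2}2\cdot\frac{[(1-\alpha)P+\alpha Q]^2}{1-\alpha^2}.$$
If $P\le Q$, take $\alpha=0$, and the fraction equals $P^2\le PQ$. Otherwise take $\alpha=1-Q/P$, and it equals $(1+\alpha)PQ\le2PQ$. Since $2A|B|\le\Gamma_0$ and $A\le\sqrt{bh}$,
$$\min\Psi\le\frac\gamma2(1+\varepsilon)^2(\Gamma_0+8\varepsilon bh)\sqrt{\bar\theta_1\bar\theta_d}.\tag{11}$$
Proposition 1 gives $\Gamma_0,\Gamma_1\ge(2/e)bh$, so (10) and (11) imply the theorem. □

## EC.4. Proof of Theorem 3

We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998).

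**Label Cover.** An instance is a bipartite graph $(\mathcal U,\mathcal W,E)$ whose left vertices all have the same degree $\Lambda$, together with maps $\phi_e:\Sigma\to\Xi$ for $e\in E$. A labeling assigns elements of $\Sigma$ to $\mathcal U$ and elements of $\Xi$ to $\mathcal W$. It satisfies $e$ if $\phi_e$ maps the left label to the right label. For every $\delta_0>0$, there are finite alphabets for which it is NP-hard to distinguish:

- YES: some labeling satisfies all edges;
- NO: every labeling satisfies at most a $\delta_0$ fraction of the edges.

Fix a rational $K>1$ and a test with values $A_0,B_0>0$. Let $\kappa$ be a large integer. Throughout, $o(1)$ refers to $\kappa\to\infty$, with $b,h,K$ and the test fixed.

Take $\delta_0=\kappa^{-14}$. Add unused labels to $\Xi$ so that $\pi:=K/|\Xi|\le1/\kappa$. By taking disjoint copies of the instance, we may assume that $d:=|\mathcal U|$ is a multiple of $\kappa^3$ and exceeds any prescribed constant.

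**Lemma 4 (A Finite Test).** *There are an integer $R$ and independent, finitely valued random variables $I,l_1,\dots,l_R,\chi_1,\dots,\chi_R$, where the marks $l_i$ are identically distributed and $\chi_i\sim\mathrm{Bernoulli}(\pi)$. There are also weights $J_i=g_{l_i}(I)$ and a function $\psi$ of $I$ and the counts $\sum_i\chi_i\mathbf 1\{l_i=l\}$. All values and probabilities are rational, $\psi/(1-1/\kappa)$ is admissible, and*
$$R\pi\,\mathbb EJ_1^2\le1+o(1),\qquad A:=\|\mathbb E[\psi\mid I]\|=A_0+o(1),$$
$$B:=R\pi\big(\mathbb E[\psi J_1\mid\chi_1=1]-\mathbb E[\psi J_1\mid\chi_1=0]\big)=B_0+o(1).$$

*Proof.* Let $\mu=\sum_l\mu_l$ and $R=\lfloor\mu/\pi\rfloor$, and give mark $l$ probability $\mu_l/\mu$. Approximate these probabilities, the law of $I$, and the values of $g_l$ and $\psi$ by rationals, with errors tending uniformly to zero. Then $R\pi\mathbb EJ_1^2\to\|Y\|^2\le1$.

The counts from $R$ draws, or from $R-1$ draws, converge in total variation to $N$. As $\psi$ is bounded, its mean tends to zero and $A\to A_0$. By (8),
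$$B\to\sum_l\mu_l\,\mathbb E\big[g_l(I)\big(\psi(I,N+e_l)-\psi(I,N)\big)\big]=B_0.$$
Finally, subtract the mean of $\psi$ and multiply by a suitable rational factor tending to one. This gives the required range without changing the limits. □

This finite test depends on $\kappa$ but not on the Label Cover instance.

**Construction.** The features are the pairs $j=(v,\sigma)\in\mathcal U\times\Sigma$. Let $\mathcal T=E\times\Xi$. Define a $0/1$ matrix $\Pi$ by setting $\Pi[(e,\zeta),(v,\sigma)]=1$ exactly when $v$ is the left end of $e$ and $\phi_e(\sigma)=\zeta$.

Let $P$ be the orthogonal projection on $\mathbb R^{\mathcal T}$ that replaces entry $(e,\zeta)$ by the average of the entries $(e',\zeta)$ over edges $e'$ with the same right end. Put $M=(\mathrm{Id}-P)\Pi$. This matrix has three properties.

- Each column sums to zero and has squared Euclidean norm at most $\Lambda$.
- We have $\lambda_{\max}(M^\top M)\le\Lambda|\Sigma|$, since $\Pi$ has $\Lambda$ ones per column and at most $|\Sigma|$ per row.
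- If $\omega^*$ is the indicator of the left labels of a labeling that satisfies all edges, then $M\omega^*=0$.

Partition $\mathcal U$ into groups of $\kappa^3$ vertices. An observation consists of $I$, the marks, uniform elements $t_1,\dots,t_R$ of $\mathcal T$, a uniform group $\mathcal G$, and a uniform sign $\varsigma$, all independent. Let $\rho\ge B$ be a rational constant to be chosen. Put $\bar\psi=\mathbb E[\psi\mid I]$ and $C=Bd/((b\wedge h)\kappa^2)$, and define
$$X_{(v,\sigma)}=\frac{\rho\bar\psi}{A^2}-Kd\sum_{i=1}^RJ_iM[t_i,(v,\sigma)]+C\varsigma\,\mathbf 1\{v\in\mathcal G\},$$
$$y=\gamma\rho\Big(\frac{d\rho\bar\psi}{A^2}+C\kappa^3\varsigma\Big).$$
Since $R$ is constant, listing all outcomes with their multiplicities gives a rational data set of polynomial size. Adding a constant to $y$ makes the demands nonnegative without changing any $G(S)$.

The three components of the feature vector are mutually uncorrelated. The second has Gram matrix $Kd\,(R\pi\mathbb EJ_1^2)\,M^\top M/\Lambda$. The third has a block-diagonal Gram matrix, with blocks of size $\kappa^3|\Sigma|$ whose entries equal $C^2\kappa^3/d=O(d/\kappa)$. Therefore
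$$\bar\theta_1\le\frac{\rho^2}{A^2}+(1+o(1))Kd,\qquad\bar\theta_d\le\frac{d\rho^2}{A^2}+C_\kappa d,\tag{12}$$
where $C_\kappa$ is independent of $\rho$ and $d$.

In the YES case, $\mathbf X(\gamma\rho\,\omega^*)=y$, and hence
$$V^*\le\gamma\rho^2d/2.\tag{13}$$

**Lemma 5 (Soundness).** *In the NO case, every $S$ with $|S|\le Kd$ satisfies*
$$G(S)-\frac{\gamma\rho^2d}2\ge\frac\gamma2\Big(d\rho^2-|S|(\rho-B)^2-\frac{8K\rho Bd}\kappa\Big).\tag{14}$$

*Proof.* By (3) and minimization over the coefficients, every admissible $z$ gives
$$G(S)\ge\mathbb E[zy]-\frac\gamma2\sum_{j\in S}\big(\mathbb E[zX_j]\big)^2.\tag{15}$$
We construct a suitable $z$ in three steps.

*Step 1: discarding heavy groups and popular labels.* Call a group, its vertices and its features *heavy* if it contains more than $\kappa^4$ features of $S$, and *light* otherwise. There are at most $Kd/\kappa$ heavy vertices.

Give each light vertex $v$ the list $\{\sigma:(v,\sigma)\in S\}$, and give each heavy vertex the empty list. Let $T_0\subseteq\mathcal T$ consist of the pairs $(e,\phi_e(\sigma))$ with $\sigma$ in the list of the left end of $e$. Call $\zeta$ *popular* at $w\in\mathcal W$ if $(e,\zeta)\in T_0$ for more than a $1/\kappa$ fraction of the edges $e$ at $w$. At most $\kappa^5$ labels are popular at each $w$.

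Label each left vertex uniformly from its list and each right vertex uniformly from its popular labels, choosing arbitrarily when the set is empty. An edge along which some listed label maps to a popular label is satisfied with probability at least $\kappa^{-9}$. Hence there are at most $\kappa^{-5}d\Lambda$ such edges.

For light $j=(v,\sigma)\in S$, let $f_j$ be the fraction of edges at $v$ along which $\sigma$ maps to a popular label. The lists have size at most $\kappa^4$, so $\sum_jf_j\le d/\kappa$.

Delete from $T_0$ every pair whose label is popular at the right end of its edge, and call the result $T$. Then $|T|\le Kd\Lambda=\pi|\mathcal T|$. The vector $P\mathbf 1_T$ has entries in $[0,1/\kappa]$ and vanishes at popular pairs. For $j=(v,\sigma)\in S$, put
$$m_j=\frac1\Lambda\sum_{t\in T}M[t,j]=\frac1\Lambda\sum_{e\ni v}(\mathbf 1_T-P\mathbf 1_T)(e,\phi_e(\sigma)).$$
It follows that
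$$(1-1/\kappa-f_j)_+\le m_j\le1\quad(j\text{ light}),\qquad-1/\kappa\le m_j\le0\quad(j\text{ heavy}).\tag{16}$$

*Step 2: the certificate.* Set $\chi_i=1$ if $t_i\in T$. Otherwise let $\chi_i$ be an independent Bernoulli variable with mean $\pi'\le\pi$, chosen so that $\mathbb P(\chi_i=1)=\pi$. Then $I$, the marks and the $\chi_i$ have the joint law in Lemma 4. Define
$$z=\mathbb E[\psi\mid\text{observation}]-\frac{b\wedge h}\kappa\,\varsigma\,\mathbf 1\{\mathcal G\text{ is heavy}\}.$$
This variable is admissible.

The conditional mean $\mathbb E[\psi J_i\mid t_i=t]$ takes one value on $T$ and another off $T$. The first exceeds the second by $(1-\pi')B/(R\pi)$. The columns of $M$ sum to zero and $Kd\Lambda/|\mathcal T|=\pi$, so
$$Kd\sum_i\mathbb E\big[\psi J_iM[t_i,j]\big]=(1-\pi')Bm_j.$$
Since $\mathbb E[\psi\bar\psi]=A^2$, for $j\in S$ we obtain
$$\mathbb E[zX_j]=\rho-B+B\varepsilon_j,\qquad\varepsilon_j=1-(1-\pi')m_j-\mathbf 1\{j\text{ is heavy}\}.$$

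*Step 3: evaluating the bound.* By (16), we have $\varepsilon_j\in[0,1]$ and
$$\sum_{j\in S}\varepsilon_j\le\frac{2Kd}\kappa+\frac d\kappa\le\frac{3Kd}\kappa.$$
Also $(\rho-B+B\varepsilon_j)^2\le(\rho-B)^2+2\rho B\varepsilon_j$. Finally,
$$\mathbb E[zy]=\gamma\rho\big(d\rho-B\cdot\#\{\text{heavy vertices}\}\big)\ge\gamma\rho d(\rho-BK/\kappa).$$
Substituting these estimates into (15) gives (14). □

*Proof of Theorem 3.* It suffices to make the right side of (14), at the permitted support size, exceed the permitted error evaluated at the upper bounds (12). By (13), the objective value of the returned rule then distinguishes YES from NO instances.

**Part (I).** Choose a test with $A_0,B_0>0$ and a rational $K>1$ such that $2A_0B_0/\sqrt K>(1-\epsilon)\Gamma_0$. Given $\kappa$, take an integer $\rho\ge\kappa$ with $\rho^2\ge\kappa C_\kappa$. Then take $\eta=(K-1)\wedge\rho^{-2}$ and $d\ge\kappa\rho^2$.

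For $|S|\le(1+\eta)d$, the right side of (14) is at least
$$\frac{\gamma d}2\Big(2\rho B-B^2-1-\frac{8K\rho B}\kappa\Big)=(1-o(1))\,\gamma d\rho B_0.$$
By (12), $\sqrt{\bar\theta_1\bar\theta_d}\le(1+o(1))\sqrt K\,d\rho/A_0$. The permitted error is therefore at most
$$(1+o(1))(1-\epsilon)\frac{\Gamma_0\sqrt K}{2A_0}\,\gamma d\rho.$$
For large $\kappa$, this is smaller than the gap.

**Part (II).** Choose a test with $B_0>0$ and $B_0^2>(1-\epsilon)\Gamma_1$. We may assume $A_0>0$. To arrange this, append an independent uniform sign $\varsigma'$ to $I$, and replace $\psi$ by $(1-\epsilon')\psi+\epsilon'(b\wedge h)\varsigma'$ for a small $\epsilon'>0$.

Take $\rho=KB/(K-1)$. For $|S|\le Kd$, the right side of (14) is at least
$$\frac{\gamma KdB^2}{2(K-1)}\Big(1-\frac{8K}\kappa\Big).$$
Since $d\ge\kappa^3$, (12) gives $\bar\theta_1\le(1+o(1))Kd$. The permitted error is therefore at most
$$(1+o(1))(1-\epsilon)\frac{\gamma Kd\,\Gamma_1}{2(K-1)}.$$
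For large $\kappa$, this is again smaller than the gap. □
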